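\documentclass[10pt]{amsart}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{hyperref}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sU}{\mathsf{U}}
\newcommand{\sV}{\mathsf{V}}
\newcommand{\avg}{\operatorname{avg}}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title[Nonlinear response from one unperturbed trajectory]{Nonlinear response of stochastic differential equations in $\T^d$ from one unperturbed trajectory}
\author{Claude}
\date{Autonomous unpublished manuscript}

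\begin{document}

\begin{abstract}
We consider a stochastic differential equation on the torus $\T^d$ with unit additive noise and an unknown bounded measurable drift $b$. One trajectory of length $T$ is observed continuously. Given a bounded vector field $\eta$, not assumed small, and a bounded observable, we ask for the stationary mean of the observable under the drift $b+\eta$, which is never observed. We prove that in every fixed dimension this mean can be estimated at the rate $T^{-1/2}$, with an asymptotically normal error of minimal variance. Neither smoothness nor reversibility is assumed.

We also show that the means for all $\eta$ in a ball of a separable Hilbert space embedded in $L^\infty$ can be estimated simultaneously with error $T^{-1/2+\varepsilon}$. Hence the optimal perturbation problem of finite size on such a ball can be solved to this accuracy from unperturbed data. The constants depend on the dimension and on the bounds for $b$ and $\eta$, and we make no claim of computational efficiency.
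\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}

Can the statistics of a forced system be predicted by watching the unforced one? The question matters most when the system cannot be experimented on and its equations are not known, as in Leith's use of the fluctuation-dissipation theorem for the climate \cite{Leith}. Linear response theory describes the effect of an infinitesimal forcing, and it is well understood for noisy systems \cite{HM}. It also leads to an inverse problem, that of finding the forcing with the largest effect on a given observable \cite{AFG}.

Del Sarto, Flandoli, Galatolo, Jain and Ni \cite{DFGJN} solved this optimal response problem for stochastic differential equations (SDEs) on $\T^d$ with bounded measurable drift and additive noise. Their perturbations act on the drift and range over a Hilbert space embedded in $L^\infty$. They compute the optimiser by averaging along an unperturbed orbit, which allows them to treat high-dimensional examples. Two restrictions remain: the perturbation is infinitesimal, and the computation uses the driving noise, so the drift must be known.

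In this paper we remove both restrictions, in the same class of equations. From one unperturbed trajectory of length $T$ we predict the stationary mean of an observable after a perturbation of any given finite size. The error is of order $T^{-1/2}$ in every fixed dimension, and its asymptotic variance is the smallest possible. This is the same rate as for a time average along the perturbed system itself.

The drift cannot be estimated at anything like this rate. On a class of smoothness $s$ its minimax rate in $L^2$ is $T^{-s/(2s+d)}$, see the discussion in \cite{NR}, and here $s=0$. Reweighting the trajectory by Girsanov's formula requires $dW=dX-b\,dt$, and so requires $b$. The standard bias corrections leave a remainder which is a product of two nonparametric errors, and there is no reason for it to be $o(T^{-1/2})$ when $d$ is large. For independent observations this obstacle is real: nonlinear functionals lose the parametric rate when the smoothness is small compared with the dimension \cite{BM,RTLV}.

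The closest results that we know are the following. Kutoyants and Yoshida \cite{KY} treat the efficient estimation of unperturbed means for $d=1$. Nickl and Ray \cite{NR} obtain efficient inference on linear functionals of the drift and of the invariant measure on $\T^d$, for $d\le3$ and sufficiently smooth drifts. Giordano and Ray \cite{GR} treat nonlinear functionals in any dimension, for gradient drifts whose smoothness grows with $d$. Data-driven methods for linear response estimate the invariant density or its logarithmic gradient \cite{CH,GDBS}, or a smoothed transfer operator \cite{FGP}. Predicting the effect of a new control is called off-policy evaluation in reinforcement learning \cite{KU,Mou,YZYZ}. There the data are generated by a randomised control that explores the possible actions, whereas here no control is ever applied. To our knowledge, the parametric rate for a finite perturbation was not known in general dimension without smoothness assumptions.

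Our approach is to obtain products of conditional expectations from a single path. The difficulty is known as the double sampling problem \cite{Baird,ZY}: such a product seems to need two independent continuations from one point. In a small ball, however, the diffusion is close to Brownian motion. We use this to construct path weights, independent of $b$, under which the process forgets its starting point up to an arbitrarily high power of the radius. These weights play the role of the regeneration atoms of \cite{Nummelin}, and we obtain them by the classical iteration for idempotents \cite{McWeeny}. Successive loops of the path then yield products of local quantities. Arranging the loops over a bounded number of scales, we obtain a substitute for the Bismut--Elworthy--Li formula \cite{EL} that does not use the driving noise, and that can be iterated. The idea of reading an environment from the returns of one path also appears in \cite{AE}. Our last step is a doubly robust correction, as in \cite{KU}, whose remainder we are able to estimate.

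The results are stated in Section \ref{sec:main}, and Section \ref{sec:sde} recalls the facts about the SDE that we need. Section \ref{sec:obs} introduces the operators that can be observed along the path. Section \ref{sec:pert} represents the perturbed semigroup in terms of them. The estimators are constructed, and the main results proved, in Section \ref{sec:est}. Appendix \ref{app} contains the analytic estimates.

\subsection*{Notation}
We write $\T^d=\R^d/\mathbb Z^d$. The symbol $\|\cdot\|$ denotes the supremum norm of a bounded Borel function, or the associated operator norm, and $[\cdot]_{1/2}$ is the H\"older seminorm of exponent $1/2$. For finite arrays, $|\cdot|$ is the largest absolute value of an entry. We write $\avg_B$ for the Lebesgue average on $B$, and $h\otimes m$ for the operator $g\mapsto m(g)h$. A function is identified with the operator of multiplication by it.

Throughout, $T$ is large and $\ell=\log T$. We write $a\prec a'$, or $a=O_\prec(a')$, if $|a|\le \ell^Aa'$ for some constant $A$ and all large $T$. The constant may depend on $d$, on the bound $M$ below and on other fixed parameters, including the exponents in the hypotheses of a statement. It never depends on the drift, on base points or on scales. A quantity is \emph{negligible} if it is $O(T^{-N})$ for every $N$. Bounds on random quantities are understood to hold outside an event of negligible probability. Polynomially many such bounds therefore hold simultaneously.

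\section{Main results}\label{sec:main}

Fix $d\ge1$ and $M>0$, and let $\cB$ be the set of Borel vector fields $b\colon\T^d\to\R^d$ with $\|b\|\le M$. We observe the path $(X_t)_{0\le t\le T}$ of
\begin{equation}\label{eq:sde}
dX_t=b(X_t)\,dt+dW_t,\qquad X_0=x_0,
\end{equation}
where $b\in\cB$ is unknown and $x_0$ is arbitrary. For a bounded drift $a$, let $L_a=\frac12\Delta+a\cdot\nabla$, and let $\mu_a=f_a\,dx$ be the invariant probability measure. Fix a Borel observable $\phi$ with $\|\phi\|\le1$. For a perturbation $\eta\in\cB$, the quantity to be predicted is
\[
\theta_b(\eta):=\int_{\T^d}\phi\,f_{b+\eta}\,dx .
\]
The linear response studied in \cite{DFGJN} is the derivative of $\theta_b$ at $\eta=0$. Let $u_a$ solve $L_au_a=\mu_a(\phi)-\phi$, and set
\[
\cV_b(\eta):=\int_{\T^d}|\nabla u_{b+\eta}|^2\,\frac{f_{b+\eta}^2}{f_b}\,dx .
\]
This number is positive unless $\phi$ is almost everywhere constant. Our first result shows that $\theta_b(\eta)$ can be estimated at the parametric rate.

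\begin{theorem}[Prediction of the nonlinear response]\label{thm:eff}
For every $d\ge1$, $M>0$, $\|\phi\|\le1$ and $\eta\in\cB$ there are estimators $\hat\theta_T$, computed from $(X_t)_{t\le T}$, $M$, $\phi$ and $\eta$ alone, such that
\[
\hat\theta_T-\theta_b(\eta)=\frac1T\int_0^T\Big(\frac{f_{b+\eta}}{f_b}\nabla u_{b+\eta}\Big)(X_t)\cdot dW_t+r_T,
\qquad T\,\E r_T^2\to0,
\]
uniformly in $b,\eta\in\cB$, $\phi$ and $x_0$. In particular $T\,\E(\hat\theta_T-\theta_b(\eta))^2-\cV_b(\eta)\to0$ uniformly, and $\sqrt T(\hat\theta_T-\theta_b(\eta))$ converges in law to a centred Gaussian of variance $\cV_b(\eta)$.
\end{theorem}

Neither the rate nor the variance can be improved. We write $\E^b$ when the drift needs to be indicated.

\begin{theorem}[Optimality of the variance]\label{thm:lower}
Let $\|b\|<M$ and $\eta\in\cB$. Every family of estimators $\check\theta_T$ satisfies
\[
\lim_{r\to\infty}\liminf_{T\to\infty}\ \sup_{\|b'-b\|\le r/\sqrt T}T\,\E^{b'}\big(\check\theta_T-\theta_{b'}(\eta)\big)^2\ge\cV_b(\eta).
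\]
\end{theorem}

If one could run the perturbed system, the time average of $\phi$ would have asymptotic variance $\int|\nabla u_{b+\eta}|^2f_{b+\eta}\,dx$. The price of never performing the experiment is therefore one factor $f_{b+\eta}/f_b$ inside this integral. The variance $\cV_b(\eta)$ can itself be estimated consistently, by Lemma \ref{lem:pilot}, so Theorem \ref{thm:eff} also gives asymptotic confidence intervals.

To optimise the perturbation we need to predict the effect of infinitely many fields at once. As in \cite{DFGJN}, let $\cH$ be a separable Hilbert space continuously embedded in $L^\infty(\T^d;\R^d)$, for example $H^p(\T^d;\R^d)$ with $p>d/2$. We assume that $\|\eta\|_{L^\infty}\le M\|\eta\|_\cH$ and work on the unit ball. Any other ball reduces to this case by rescaling the norm and enlarging $M$.

\begin{theorem}[Simultaneous prediction on a ball of $\cH$]\label{thm:unif}
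Let $\cH$ be as above and let $\varepsilon>0$. There are estimators $\tilde\theta_T(\eta)$, computed without knowledge of $b$, with the following property. For every $N$, with probability at least $1-CT^{-N}$,
\[
\sup_{\|\eta\|_\cH\le1}\big|\tilde\theta_T(\eta)-\theta_b(\eta)\big|\le T^{-1/2+\varepsilon}.
\]
This holds for all $b\in\cB$, $\|\phi\|\le1$ and $x_0$, with $C=C(d,M,\varepsilon,N)$.
\end{theorem}

\begin{corollary}[Optimal perturbation of finite size]\label{cor:opt}
In the setting of Theorem \ref{thm:unif}, let $\cP$ be any non-empty subset of the unit ball of $\cH$. One can choose $\hat\eta_T\in\cP$ from the unperturbed trajectory so that, with probability at least $1-CT^{-N}$,
\[
\theta_b(\hat\eta_T)\ge\sup_{\eta\in\cP}\theta_b(\eta)-3T^{-1/2+\varepsilon}.
\]
\end{corollary}

\begin{remark}
The dimension does not affect the exponents, but it does affect the constants, which we do not track. The proofs use the known noise amplitude and the continuous record of the path. The time-one transfer operator would not be enough. Indeed, the constant drifts $\beta e_1$ with $\beta=0$ and $\beta=1$ have the same time-one transition kernel. For $\phi=\cos2\pi x_1$ and $\eta=\cos(2\pi x_1)e_1$, their linear responses equal $-\beta/(2\pi^2+2\beta^2)$, and so they differ.
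\end{remark}

\section{Stochastic differential equations on \texorpdfstring{$\T^d$}{the torus}}\label{sec:sde}

\subsection{Preliminaries}
Let $P^a_t$ be the Markov semigroup with drift $a$, and let $G_ag=\int_0^\infty(P^a_tg-\mu_a(g))\,dt$. We take $u_a=G_a\phi$. The following standard facts are justified in Appendix \ref{app}.

\begin{lemma}[Semigroup estimates]\label{lem:pde}
Let $\|a\|,\|a'\|\le2M$. With constants depending only on $d$ and $M$, the following hold for bounded $g$.
\begin{enumerate}
\item[(i)] $\|\nabla P^a_sg\|\le Cs^{-1/2}\|g\|$ and $[\nabla P^a_sg]_{1/2}\le Cs^{-3/4}\|g\|$ for $0<s\le1$.
\item[(ii)] $P^{a'}_tg=P^a_tg+\int_0^tP^a_{t-s}\big((a'-a)\cdot\nabla P^{a'}_sg\big)\,ds$.
\item[(iii)] $\|P^a_tg-\mu_a(g)\|\le Ce^{-ct}\|g\|$, $\ C^{-1}\le f_a\le C$ and $[f_a]_{1/2}\le C$.
\item[(iv)] $\|G_ag\|_{C^{1,1/2}}\le C\|g\|$. Moreover $G_ag\in W^{2,p}$ for all $p<\infty$, $L_aG_ag=\mu_a(g)-g$, and It\^o's formula applies to $G_ag$.
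\end{enumerate}
\end{lemma}

Integrating the equation in (iv) against $\mu_{a'}$ gives
\begin{equation}\label{eq:diff}
\mu_{a'}(g)-\mu_a(g)=\mu_{a'}\big((a'-a)\cdot\nabla G_ag\big).
\end{equation}
From now on $P_t=P_t^b$, $\mu=\mu_b$, $P^\eta_t=P_t^{b+\eta}$ and $\mu^\eta=\mu_{b+\eta}$. We write $\E_x$ for the expectation for \eqref{eq:sde} started at $x$.

\subsection{Time averages}
A \emph{functional of duration $D$} is a bounded Borel function $F$ of a path on $[0,D]$. For an interval $I$, put
\[
\langle F\rangle=\frac1{|I|}\int_IF\big((X_{t+s})_{0\le s\le D}\big)\,dt .
\]
A function $g$ on $\T^d$ is regarded as the functional $g(X_0)$.

\begin{lemma}[Concentration]\label{lem:conc}
Let $F$ have duration $D\le1$ and values in the unit ball of a separable Hilbert space. Let $g(x)=\E_xF$ and $T\prec|I|$. Then
\[
\langle F\rangle-\langle g\rangle=O_\prec\big(\sqrt{D/T}\big),\qquad \langle g\rangle-\mu(g)=O_\prec(T^{-1/2}).
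\]
The functional $F$ may depend on the part of the trajectory that precedes $I$.
\end{lemma}

\begin{proof}
Condition on the past. For each $s\in[0,D)$, the values of $F-g$ at the times in $I\cap(s+D\mathbb Z)$ are martingale differences of norm at most $2$. By the Azuma inequality in Hilbert space \cite{Pinelis}, their sum has sub-Gaussian norm $O(\sqrt{|I|/D})$. Integrating in $s$ gives the first bound. For the second, apply the same inequality to the bounded martingale differences
\[
\int_k^{k+1}(g(X_s)-\mu(g))\,ds+G_bg(X_{k+1})-G_bg(X_k).\qedhere
\]
\end{proof}

We also need a rough estimate of the drift. It is accurate only in a weak sense, but that is enough for the next statement, which is proved in Appendix \ref{app}.

\begin{lemma}[Preliminary estimator]\label{lem:pilot}
There are $c_d>0$ and an estimator $\hat b\in\cB$, based on $(X_t)_{t\le T/\ell}$, such that for all $\eta\in\cB$
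\[
\|f_{\hat b+\eta}-f_{b+\eta}\|+\|\nabla u_{\hat b+\eta}-\nabla u_{b+\eta}\|\prec T^{-c_d}.
\]
\end{lemma}

\section{Observable operators and finite-rank approximation}\label{sec:obs}

Fix a small $\alpha>0$, to be chosen in Section \ref{sec:est}, and set
\[
R=T^{-\alpha},\qquad n=\lceil4/\alpha\rceil,\qquad \gamma=\frac{\alpha}{4dn^2}.
\]
In this section and the next, a superscript $0$ denotes the value of an object when $b=0$. Such values are known to the observer. All constructions are explicit, and they are Borel in the base points and times on which they depend.

\subsection{Probes}
A \emph{probe} is a finite list of real functionals $F_i$ of durations $t_i$, not depending on $b$. For each $b\in\cB$ it defines the operator
\[
Kg(x)=\sum_i\E_x\big[F_i\,g(X_{t_i})\big].
\]
Its \emph{cost} is $\sum_i\|F_i\|$ and its \emph{duration} is $\max_it_i$. Examples are $P_t$ and multiplication by a known bounded function. By the Markov property, a product of probes is a probe, with costs multiplying and durations adding.

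\begin{definition}
An operator $K$ depending on $b$ and $T$ is \emph{observable with cost $c$ and duration $D$} if, for every $N$, there is a probe of cost $\prec c$ and duration $\prec D$ whose operator is within $cT^{-N}$ of $K$ for all $b\in\cB$.
\end{definition}

We always have $T^{-12}\le D\prec R^2$. A product of boundedly many observable operators is observable, with the product of the costs and the largest of the durations. If $K$ is observable, then
\begin{equation}\label{eq:girs}
\|K\|\prec c,\qquad\|K-K^0\|\prec c\sqrt D .
\end{equation}
The second bound holds because, by Girsanov's theorem and Pinsker's inequality, the law of the path on $[0,t]$ is within $M\sqrt t$ of Wiener measure in total variation. Observable operators are also \emph{local}. Up to an error $cT^{-N}\|g\|$, the value $Kg(x)$ depends only on the values of $g$ within distance $O_\prec(\sqrt D)$ of $x$. Indeed, for $t\le1$ the path moves further than $\ell\sqrt t$ by time $t$ with negligible probability.

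\subsection{Rank-one projections}

\begin{lemma}[Observable projections]\label{lem:atom}
Let $B$ be a ball of radius $r$, with $T^{-6}\le r\prec R$. There is an operator $\Pi_B=1_B\Pi_B1_B$, observable with cost $1$ and duration $r^2$, which for every $b\in\cB$ is a projection of rank one. Moreover
\[
\Pi_B^0=1_B\otimes\avg_B,\qquad\|\Pi_B-\Pi_B^0\|\le Cr .
\]
\end{lemma}

\begin{proof}
Let $p^0_t(x,y)$ be the heat kernel of $\T^d$, and put
\[
A_0g(x)=1_B(x)\,\E_x\bigg[\frac{1_B(X_{r^2})\,g(X_{r^2})}{|B|\,p^0_{r^2}(x,X_{r^2})}\bigg].
\]
This is a probe of bounded cost. For $b=0$ it equals $1_B\otimes\avg_B$, and in general it is within $Cr$ of this projection. Define $A_{k+1}=3A_k^2-2A_k^3$ and $\Delta_k=A_k^2-A_k$. Then
\[
\Delta_{k+1}=\Delta_k^2(4\Delta_k-3),\qquad A_{k+1}-A_k=\Delta_k(1-2A_k).
\]
Since $\|\Delta_0\|\le Cr$, the operators $A_k$ converge to a projection $\Pi_B$, and $\|\Pi_B-A_k\|\le(Cr)^{2^k}$. For fixed $k$, the operator $A_k$ is a probe of bounded cost and duration $3^kr^2$, so $\Pi_B$ is observable. Projections at distance less than one have the same rank.
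\end{proof}

Thus $\Pi_B=h\otimes m$, where $h=\Pi_B1=1_B+O(r)$, $m(1)=1$, and $m=\avg_B+O(r)$ as a functional on bounded functions on $B$. Both $h$ and $m$ are unknown. What matters is that $\Pi_BK\Pi_B$ is a scalar multiple of $\Pi_B$ for any $K$, so that such scalars can be multiplied together. The next lemma allows us to divide as well.

\begin{lemma}[Division]\label{lem:div}
Let $B\subset\tilde B$ be balls as in Lemma \ref{lem:atom}, let $\tilde r$ be the radius of $\tilde B$, and let $\varrho=|B|/|\tilde B|$. Then
\[
\Pi_{\tilde B}\Pi_B\Pi_{\tilde B}=\varrho(1+\epsilon)\Pi_{\tilde B},\qquad|\epsilon|\le C\tilde r/\varrho .
\]
Let $\sigma$ be a number depending on $b$. If $\sigma\varrho(1+\epsilon)\Pi_{\tilde B}$ is observable with cost $c$ and duration $\tilde r^2$, then for each fixed $k\ge1$ the operator $\sigma(1-(-\epsilon)^k)\Pi_{\tilde B}$ is observable with cost $c\varrho^{-k}$ and duration $\tilde r^2$.
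\end{lemma}

\begin{proof}
The scalar in the first formula is $\tilde m(h)\,m(\tilde h)=\varrho+O(\tilde r)$. The operator
\[
Z=\Pi_{\tilde B}-\varrho^{-1}\Pi_{\tilde B}\Pi_B\Pi_{\tilde B}=-\epsilon\,\Pi_{\tilde B}
\]
has cost $\varrho^{-1}$. Multiply the given operator by $\varrho^{-1}\sum_{i<k}Z^i$.
\end{proof}

The semigroup can be written in terms of these projections, to any polynomial accuracy.

\begin{lemma}[Finite rank]\label{lem:rank}
Let $T^{-11}\le t\le R^2$. Let $B$ have radius $r$, with $\ell\sqrt t\le r\prec\sqrt t$, and let $B'$ be the concentric ball of radius $r/2$. For every $N$ there are $O_\prec(1)$ operators $U_a,V_a$, observable with cost $1$ and duration $t$, such that
\[
\Big\|1_{B'}\Big(P_t-\sum_aP_{t/2}U_a\Pi_BV_a\Big)\Big\|\le T^{-N}.
\]
\end{lemma}

\begin{proof}
Fix $k$ with $R^k\le T^{-N-1}$, and let $t'=t/(2k)$ and $Q=1_BP_{t'}1_B$. A path started in $B'$ leaves $B$ before time $t$ with negligible probability. So $1_{B'}(P_t-P_{t/2}Q^k)$ is negligible.

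On $B\times B$, the kernel of $Q^0$ differs negligibly from the heat kernel of a torus of side $8r$. Expand the latter in its real Fourier basis. The modes with eigenvalue above $\ell^2/t'$ contribute negligibly, and only $O_\prec(1)$ modes remain. Up to a negligible error, therefore, $Q^0=\sum_\nu c_\nu e_\nu\Pi_B^0e_\nu$, with known bounded numbers $c_\nu$ and known bounded functions $e_\nu$.

Put $S=\sum_\nu c_\nu e_\nu\Pi_Be_\nu$. By \eqref{eq:girs}, $\|Q-S\|\prec\sqrt t\le R$. Now use the identity
\[
Q^k=\sum_{i=0}^{k-1}Q^iS(Q-S)^{k-1-i}+(Q-S)^k .
\]
The last term is $O_\prec(R^k)$. Take $U_{i,\nu}=c_\nu Q^ie_\nu$ and $V_{i,\nu}=e_\nu(Q-S)^{k-1-i}$.
\end{proof}

\subsection{Loops}

\begin{definition}
Let $T^{-10}\le t\le R^2$. A number $\sigma$ depending on $b$ is a \emph{loop at $x$ of scale $t$ and cost $c$} if $\sigma\Pi_B$ is observable with cost $c$ and duration $t$, for some ball $B$ of radius $\ell\sqrt t$ at distance $\prec\sqrt t$ from $x$.
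\end{definition}

Such a number satisfies $\sigma\prec c$. The cost of a product of loops is the product of their costs. The cost of a polynomial in loops, with known coefficients, is the sum of the costs of its monomials weighted by the absolute values of the coefficients.

\begin{lemma}[Absorption of loops]\label{lem:abs}
Let $s\le R^2$. Let $\sigma$ be a product, of cost $c$, of boundedly many loops at $x$ whose scales are at most $s$. For every $N$ there is a probe $K$ of cost $\prec c$ and duration $\prec s$ such that
\[
|\sigma P_sg(x)-Kg(x)|\le cT^{-N}\|g\|\qquad\text{for all }g .
\]
\end{lemma}

\begin{proof}
Write $\sigma=\sigma_1\cdots\sigma_k$, with scales $t_1\le\dots\le t_k$, and
\[
\sigma P_s=(\sigma_1P_{t_1/k})\cdots(\sigma_kP_{t_k/k})P_{s'},\qquad s'\ge0 .
\]
We replace the factors by probes from left to right, each time to a sufficiently high polynomial accuracy. Suppose that the first $i-1$ factors have been replaced by probes of duration $\prec t_i$. By locality, the $i$th factor then matters only on the inner half of some ball $\tilde B$ centred at $x$, of radius $\prec\sqrt{t_i}$. We take $\tilde B$ large enough to contain the ball $B$ of the loop $\sigma_i$.

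The operator $\Pi_{\tilde B}(\sigma_i\Pi_B)\Pi_{\tilde B}=\sigma_i\varrho(1+\epsilon)\Pi_{\tilde B}$ is observable. Here $\varrho^{-1}\prec1$ and $\epsilon\prec R$. By Lemma \ref{lem:div}, with arbitrarily many terms, $\sigma_i\Pi_{\tilde B}$ is observable with the cost of $\sigma_i$ and duration $t_i$. Apply Lemma \ref{lem:rank} to $P_{t_i/k}$ on $\tilde B$, and move the number $\sigma_i$ onto the factor $\Pi_{\tilde B}$.
\end{proof}

\section{Perturbations and nonlinear response}\label{sec:pert}

\subsection{A gradient formula}
Partition $\T^d$ into $O(R^{-d})$ cubes of diameter at most $R$. To each cube attach the concentric ball $B$ of radius $\ell R$, with $\Pi_B=h\otimes m$ and $m(1)=1$. Fix on $B$ the operators of Lemma \ref{lem:rank} for $t=R^2$ and $N=10$. Let $z$ be the array of all the numbers
\begin{equation}\label{eq:z}
m(V_a1)=\frac{\mu(\Pi_BV_a1)}{\mu(\Pi_B1)},
\end{equation}
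indexed by the cube and by $a$. It depends on $b$, and $|z-z^0|\prec R$. This is the only information on $b$ that the gradient formula needs, and it will be estimated from the data. In this section $\zeta$ is a fixed guess for $z$, with $|\zeta-z^0|\le1$.

\begin{proposition}[Gradient formula]\label{prop:grad}
Let $x\in\T^d$ and $T^{-2}\le s\le R^4$. There are $O_\prec(1)$ operators $K_a$, observable with cost $1$ and duration $s$, and $\R^d$-valued polynomials $Y_a$ of bounded degree in loops at $x$, of total cost $\prec s^{-1/2}R^{-1/2}$, with the following property. If $|\zeta-z|\le R$, then
\[
D_sg(x):=\sum_aY_a\,(P_{s/4}K_ag)(x)
\]
satisfies, for all bounded $g$,
\[
|D_sg(x)-\nabla P_sg(x)|\prec\big(R^{-1}|\zeta-z|+T^{-1}\big)\|g\| .
\]
The coefficients of $Y_a$ depend on $\zeta$ but not on $b$.
\end{proposition}

\begin{proof}
\textit{Step 1: a chain of scales.}
Choose $R^2=t_0>t_1>\dots>t_J=T^{-10}$ so that $t_i=s/2$ for some $0<i<J$, and
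\[
\rho_j:=(t_j/t_{j-1})^{1/2}\in[T^{-\gamma},T^{-\gamma/2}]\qquad(1\le j\le J).
\]
Then $J\le10/\gamma$. Let $r_j=\ell\sqrt{t_j}$. Let $B_0$ be the ball attached to the cube containing $x$, and let $B_j=B(x,r_j)$ for $j\ge1$. Write $\Pi_j=\Pi_{B_j}=h_j\otimes m_j$, now normalised by
\[
m_0(1)=1,\qquad m_j(h_{j-1})=1\quad(j\ge1).
\]
Then $h_j=1_{B_j}+O_\prec(R)$ and $m_j=\avg_{B_j}+O_\prec(R)$.

For $j<J$ take the operators of Lemma \ref{lem:rank} for $t_j$, $B_j$ and $N=10$, and set
\[
\sV_jg=\big(m_j(V_{j,a}g)\big)_a,\qquad\sU_j\xi=\sum_a\xi_a\,P_{t_j/2}U_{j,a}h_j .
\]
So $P_{t_j}=\sU_j\sV_j+O(T^{-10})$ on the inner half of $B_j$. At the last scale, put $\chi(y)=(d+2)(y-x)/r_J$ on $B_J$, and
\[
\sV_Jg=\big(m_J(g),\,m_J(\chi g)\big)\in\R\times\R^d .
\]
Define the matrices $\sM_j=\sV_j\sU_{j-1}$ for $1\le j\le J$. They have $O_\prec(1)$ entries. Each entry has the form $m_j(Kh_{j-1})$, with $K$ observable of cost $1$ and duration $t_{j-1}$. By \eqref{eq:girs},
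\begin{equation}\label{eq:dev}
|\sM_j-\sM_j^0|\prec R .
\end{equation}
By locality, $\sV_j$ only sees a neighbourhood of $x$ of radius $\prec\sqrt{t_j}$, which lies in the inner half of $B_{j-1}$. Hence
\begin{equation}\label{eq:transport}
\sV_jP_{t_{j-1}}g=\sM_j\sV_{j-1}g+O_\prec(T^{-10}\|g\|).
\end{equation}
By Lemma \ref{lem:pde}(i), the function $\sU_{j-1}\xi$ equals its value at $x$ up to $O_\prec(\rho_j|\xi|)$ on that neighbourhood. Therefore
\begin{equation}\label{eq:rankone}
\sM_j=(\text{a rank-one matrix with entries}\prec1)+O_\prec(\rho_j).
\end{equation}
This holds for every $b\in\cB$, and in particular for $\sM_j^0$.

\textit{Step 2: the gradient as a determinant.}
For $p=(p_0,p')$ and $q=(q_0,q')$ in $\R\times\R^d$, set
\[
p\wedge q=(p'q_0-p_0q')/r_J .
\]
Let $q=\sV_J1$ and $\bar m=m_J/m_J(1)=\avg_{B_J}+O(r_J)$. For $w\in C^{1,1/2}$,
\begin{equation}\label{eq:wronsk}
\frac{\sV_Jw\wedge q}{q_0^2}=\frac{\bar m(\chi w)-\bar m(w)\bar m(\chi)}{r_J}
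=\nabla w(x)+O\big(r_J\|\nabla w\|+r_J^{1/2}[\nabla w]_{1/2}\big).
\end{equation}
To see this, note that the middle expression does not change when $w(x)$ is subtracted from $w$. Then use Taylor's formula and $\avg_{B_J}(\chi\otimes(y-x))=r_J\,\mathrm{Id}$. For $w=P_sg$ the error in \eqref{eq:wronsk} is $\prec T^{-1}\|g\|$, by Lemma \ref{lem:pde}(i).

Write $P_s=P_{t_{J-1}}\cdots P_{t_i}P_{s'}$ with $s'\ge0$. For a level-$0$ vector $\xi$ and the level-$i$ basis vectors $\mathbf e_a$, put
\[
q(\xi)=\sM_J\cdots\sM_1\xi,\qquad p^a=\sM_J\cdots\sM_{i+1}\mathbf e_a .
\]
We keep the letters $z,\zeta$ for the parts of these arrays that belong to $B_0$, so that $z=\sV_01$. Since $P_t1=1$, iteration of \eqref{eq:transport} gives
\[
q=q(z)+O_\prec(T^{-10}),\qquad\sV_JP_sg=\sum_ap^a\,m_i(V_{i,a}P_{s'}g)+O_\prec(T^{-10}\|g\|).
\]

It remains to turn the functionals $m_i$ into operators. Let $\xi^*=\sV_i^01$, which is known, and put
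\[
y_*=P_{t_{J-1}}\cdots P_{t_{i+1}}\sU_i\xi^*,\qquad p^*=\sM_J\cdots\sM_{i+1}\xi^* .
\]
By \eqref{eq:dev}, both $p_0^*$ and $q_0$ are $1+O_\prec(R)$. By \eqref{eq:transport} and Lemma \ref{lem:pde}(i),
\[
y_*(x)=\bar m(y_*)+O_\prec(r_Js^{-1/2})=p^*_0/q_0+O_\prec(r_Js^{-1/2}).
\]
Moreover $y_*\,m_i(V_{i,a}P_{s'}g)=P_{s/4}K_ag$, where
\[
K_a=P_{t_{J-1}}\cdots P_{t_{i+1}}\sum_{a'}\xi^*_{a'}U_{i,a'}\Pi_iV_{i,a}P_{s'}
\]
is observable with cost $1$ and duration $s$.

By \eqref{eq:rankone}, all $2\times2$ minors of $\sM_j$ are $\prec\rho_j$. The Cauchy--Binet formula and $\rho_{k+1}\cdots\rho_J=(t_J/t_k)^{1/2}$ then give
\begin{equation}\label{eq:wedge}
(\sM_J\cdots\sM_{k+1}\xi)\wedge(\sM_J\cdots\sM_{k+1}\xi')\prec t_k^{-1/2}|\xi|\,|\xi'|\qquad(0\le k<J).
\end{equation}
In particular $p^a\wedge q(\xi)\prec s^{-1/2}|\xi|$. Combining the preceding formulas, and using $r_J^{-1}\le T^5$, we obtain
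\begin{equation}\label{eq:exact}
\nabla P_sg(x)=\sum_a\Psi_a(z)\,(P_{s/4}K_ag)(x)+O_\prec(T^{-1}\|g\|),
\qquad\Psi_a(\xi):=\frac{p^a\wedge q(\xi)}{q_0(\xi)\,p^*_0}.
\end{equation}

\textit{Step 3: replacing $z$ by $\zeta$.}
If $|\zeta-z|\le R$, then $q_0(\zeta)=1+O_\prec(R)$. A direct computation and \eqref{eq:wedge} with $k=0$ give
\[
\Psi_a(\zeta)-\Psi_a(z)=\frac{p^a_0}{p_0^*}\,\frac{q(z)\wedge q(\zeta-z)}{q_0(z)\,q_0(\zeta)}\prec R^{-1}|\zeta-z| .
\]

\textit{Step 4: expansion in loops.}
Replace $\Psi_a(\zeta)$ by
\[
\big(p^a\wedge q(\zeta)\big)\sum_{k<n}(1-q_0(\zeta))^k\sum_{k<n}(1-p_0^*)^k ,
\]
which changes it by $O_\prec(s^{-1/2}R^n)$. This is a polynomial of bounded degree, with known coefficients, in the $O_\prec(1)$ entries of the matrices $\sM_j-\sM^0_j$.

Regard these entries as free variables in $[-T^{-\gamma},T^{-\gamma}]$. Since $T^{-\gamma}\le\rho_j$, property \eqref{eq:rankone} persists on this whole cube, and so does \eqref{eq:wedge}. The polynomial is therefore $\prec s^{-1/2}$ on the cube. Each monomial involves boundedly many variables, and norms on polynomials of bounded degree in boundedly many variables are equivalent. Hence the coefficients of degree $k$ are $\prec s^{-1/2}T^{\gamma k}$. We discard the monomials of degree at least $n$. By \eqref{eq:dev}, the error is $\prec s^{-1/2}(T^\gamma R)^n$.

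Let $\delta=m_j(Kh_{j-1})-\kappa$ be one of the variables, where $\kappa$ is the corresponding entry of $\sM_j^0$. Since $m_j(h_{j-1})=1$,
\[
\Pi_{j-1}\Pi_j(K-\kappa)\Pi_{j-1}=\delta\,m_{j-1}(h_j)\,\Pi_{j-1}=\delta\,\rho_j^d(1+\epsilon_j)\,\Pi_{j-1},
\]
where $\epsilon_j\prec RT^{\gamma d}$ is the number in Lemma \ref{lem:div} for $B_j\subset B_{j-1}$. By that lemma, $\delta(1-(-\epsilon_j)^n)$ is a loop at $x$ of scale $t_{j-1}$ and cost $T^{\gamma dn}$. Replace each variable by this loop, and call the result $Y_a$. This adds an error $\prec s^{-1/2}(RT^{\gamma d})^n$.

Since $RT^{\gamma d}\le R^{1/2}$, $R^{n/2}\le T^{-2}$ and $s^{-1/2}\le T$, all errors in this step are $\prec T^{-1}$. The total cost of the $Y_a$ is
\[
\prec s^{-1/2}T^{\gamma n(1+dn)}\le s^{-1/2}R^{-1/2}.
\]
Together with \eqref{eq:exact} and Step 3, this proves the proposition.
\end{proof}

\subsection{Iterating the formula}
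A finite perturbation requires the composition of several gradients. The loops in $D_s$ have scales up to $R^2$, which is much larger than $s$. They cannot all be observed before the next gradient is applied, so some must be postponed. The following definition is designed to allow this.

\begin{definition}
A number $\xi$ depending on $b$ is \emph{accessible from $x$ at cost $c$} if the following holds. For every product $\sigma$ of boundedly many loops at $x$, of cost $c'$, and every $N$, there is a functional $F$ of duration $\prec R^2$, not depending on $b$, such that
\[
\|F\|\prec cc',\qquad|\E_xF-\sigma\xi|\le cc'T^{-N}\quad\text{for all }b\in\cB .
\]
The empty product, of cost $1$, is allowed. We write $w\in\cA(c)$ if $w(x)$ is accessible from $x$ at cost $c$, uniformly in $x$.
\end{definition}

By definition, accessibility from $x$ is preserved under multiplication by known numbers and by polynomials of bounded degree in loops at $x$, and costs multiply. It is also preserved under sums and under integration in a parameter, and costs add.

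\begin{lemma}[Closure properties]\label{lem:closure}\hfill
\begin{enumerate}
\item[(i)] A known bounded function $g$ belongs to $\cA(\|g\|)$.
\item[(ii)] Let $w\in\cA(c)$ and $T^{-3}\le s\le R^2$, and let $K$ be observable with cost $1$ and duration $s$. Then $P_sKw(x)$ is accessible from $x$ at cost $c$.
\item[(iii)] If $w\in\cA(c)$ and $T^{-2}\le s\le R^4$, then $D_sw\in\cA(c\,s^{-1/2}R^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), write $\sigma=\sigma P_{R^2}1(x)$ and use Lemma \ref{lem:abs}.

For (ii), split a given product of loops at $x$ as $\sigma=\sigma'\sigma''$, where $\sigma'$ contains the loops of scale at most $s$. By Lemma \ref{lem:abs}, there is a probe $K'$ of duration $\prec s$ such that, to the required accuracy,
\[
\sigma P_sKw(x)=K'(\sigma''w)(x).
\]
Its cost is $\prec$ that of $\sigma'$. By locality, only the values of $\sigma''w$ at points $y$ within distance $\prec\sqrt s$ of $x$ matter. The factors of $\sigma''$ have scales larger than $s$, so they are also loops at each such $y$. Since $w\in\cA(c)$, we can write $\sigma''w(y)=\E_yF_y$ to the required accuracy. Set $F_y=0$ for the other points $y$. If $K'$ consists of functionals $F_i$ of durations $t_i$, take
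\[
F=\sum_iF_i\cdot F_{X_{t_i}}\big((X_{t_i+t})_{t\ge0}\big).
\]
The Markov property gives the claim.

Part (iii) follows from (ii) and Proposition \ref{prop:grad}.
\end{proof}

We can now represent the perturbed dynamics, for short times, using unperturbed paths only. Let $E_t=P_t^\eta-P_t$.

\begin{proposition}[The perturbed semigroup]\label{prop:dyson}
For $\eta\in\cB$ and $0<t\le R^4$ there is an operator $\tilde E_t$ which maps $\cA(c)$ into $\cA(c\sqrt t\,R^{-1/2})$ and, if $|\zeta-z|\le R$, satisfies
\[
\|\tilde E_t-E_t\|\prec tR^{-1}|\zeta-z|+T^{-1}.
\]
\end{proposition}

\begin{proof}
Iterating Lemma \ref{lem:pde}(ii) gives
\[
E_t=\sum_{k\ge1}\int_{s_0+\dots+s_k=t}P_{s_0}(\eta\cdot\nabla P_{s_1})\cdots(\eta\cdot\nabla P_{s_k})\,ds_1\cdots ds_k .
\]
By Lemma \ref{lem:pde}(i), the $k$th integrand has norm at most $C^k(s_1\cdots s_k)^{-1/2}$. The terms with $k>n$ therefore contribute $O(T^{-1})$, and so does the region where some $s_j<T^{-2}$. Discard both, and replace every $\nabla P_{s_j}$ by $D_{s_j}$. This defines $\tilde E_t$.

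We make the replacements one at a time. Each contributes an error $\prec t(R^{-1}|\zeta-z|+T^{-1})$, because $\|D_s\|\prec s^{-1/2}$. By Lemma \ref{lem:closure}, the $k$th term multiplies costs by $O_\prec((\sqrt t\,R^{-1/2})^k)$, and $\sqrt t\,R^{-1/2}\le1$.
\end{proof}

\section{Estimation and optimal response}\label{sec:est}

Set $\tau=R^{2d+4}$ and $\delta=T^{-c_d}$, with $c_d$ from Lemma \ref{lem:pilot}. We take $\alpha$ so small that
\begin{equation}\label{eq:alpha}
T^{-1/2}\le\tau^{5d+5},\qquad\delta\le\tau^{3d+4}.
\end{equation}
The initial segment $[0,T/\ell]$ of the trajectory is used to compute $\hat b$ and $\zeta$. To obtain $\zeta$, replace the numerator and denominator in \eqref{eq:z} by time averages of the corresponding probes. The denominators $\mu(\Pi_B1)$ are at least $cR^d$, so Lemma \ref{lem:conc} gives
\[
|\zeta-z|\prec R^{-d}T^{-1/2}.
\]
If a denominator vanishes, or if $|\zeta-z^0|>1$, we reset $\zeta$ to $z^0$. This happens with negligible probability, and we treat later exceptional events of this kind in the same way.

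From now on we condition on the initial segment, and all time averages are taken over $I=[T/\ell,T-1]$. Proposition \ref{prop:dyson} and \eqref{eq:alpha} give
\begin{equation}\label{eq:Eerr}
\|\tilde E_t-E_t\|\prec\sqrt\tau\,R\,T^{-1/2}\qquad(0<t\le\tau).
\end{equation}

\subsection{Reduction to a finite linear system}
Apply Lemma \ref{lem:rank} at time $\tau$, with $N=10$, on each cube of a partition of $\T^d$ into $O(\tau^{-d/2})$ cubes of diameter at most $\sqrt\tau$. We obtain
\begin{equation}\label{eq:global}
P_\tau=\sum_ay_a\otimes\lambda_a+O(T^{-10}),
\end{equation}
with $O_\prec(\tau^{-d/2})$ terms of the form
\[
y_a=1_{\text{cube}}\,P_{\tau/2}U_a\Pi_B1,\qquad\lambda_a(w)=\frac{\mu(\Pi_BV_aw)}{\mu(\Pi_B1)} .
\]
By Lemma \ref{lem:closure}, $y_a\in\cA(1)$. Also $\|\lambda_a\|\prec1$. If $w\in\cA(c)$, then $\Pi_BV_aw(x)$ is, to any polynomial accuracy, the expectation of a functional of norm $\prec c$. By Lemma \ref{lem:conc},
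\begin{equation}\label{eq:lambda}
\lambda_a(w)\ \text{can be estimated with error}\prec c\,\tau^{-d/2}T^{-1/2}.
\end{equation}

Let $E=E_\tau$, so that $\|E\|\le C\sqrt\tau$ and $E1=0$. Put
\[
\cN=(\mathrm{Id}-E)^{-1},\qquad\Phi g=\int_0^\tau P_s^\eta g\,ds .
\]
Their substitutes are
\[
\tilde\cN=\sum_{k<n}\tilde E_\tau^k,\qquad\tilde\Phi g=\int_{T^{-2}}^\tau(P_s+\tilde E_s)g\,ds .
\]
These map $\cA(c)$ into $\cA(c)$ and $\cA(\tau c)$ respectively. By \eqref{eq:Eerr},
\begin{equation}\label{eq:Nerr}
\|\tilde\cN-\cN\|+\tau^{-1}\|\tilde\Phi-\Phi\|\prec\sqrt\tau\,R\,T^{-1/2}.
\end{equation}
Finally, the invariance of $\mu^\eta$ under $P^\eta_\tau=P_\tau+E$ gives
\begin{equation}\label{eq:inv}
\mu^\eta(P_\tau\cN w)=\mu^\eta(w)\qquad\text{for all bounded }w .
\end{equation}

\begin{proposition}[A first estimator]\label{prop:crude}
For $\eta\in\cB$ and $g\in\cA(1)$, the number $\mu^\eta(g)$ can be estimated with error $\prec\tau^{-2d-2}T^{-1/2}$.
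\end{proposition}

\begin{proof}
Let $\theta=\mu^\eta(g)$ and $v=G_{b+\eta}g$. Then $v=P_\tau^\eta v+\Phi g-\tau\theta$, that is,
\[
v=\cN(P_\tau v+\Phi g)-\tau\theta .
\]
Define
\[
\mathbf A_{aa'}=\lambda_a(\cN y_{a'}),\qquad\mathbf s_a=\lambda_a(\cN\Phi g),\qquad\mathbf o_a=\lambda_a(1),
\]
and consider the residual
\[
\mathbf r(\xi,\vartheta)=\xi-\mathbf A\xi-\mathbf s+\tau\vartheta\,\mathbf o
\qquad\text{on the box }|\xi|,|\vartheta|\le\tau^{-1}.
\]
By \eqref{eq:global}, the residual is $O_\prec(T^{-10})$ at the point $\xi_a=\lambda_a(v)$, $\vartheta=\theta$, which lies in the box.

Let $\pi_a=\mu^\eta(y_a)$. By \eqref{eq:global} and \eqref{eq:inv}, up to errors $O_\prec(T^{-10})$ in each entry,
\[
\pi\mathbf A=\pi,\qquad\pi\cdot\mathbf s=\tau\theta,\qquad\pi\cdot\mathbf o=1 .
\]
Hence $\pi\cdot\mathbf r(\xi,\vartheta)=\tau(\vartheta-\theta)+O(T^{-9})$ on the box.

By \eqref{eq:lambda} and \eqref{eq:Nerr}, we can estimate all entries of $\mathbf A$, $\mathbf s$ and $\mathbf o$ with error $\prec\tau^{-d/2}T^{-1/2}$. The resulting empirical residual is within $O_\prec(\tau^{-d-1}T^{-1/2})$ of $\mathbf r$ on the whole box. Among the minimisers of its norm, take one with the smallest $\vartheta$, and use this $\vartheta$ as the estimator. At that point $|\mathbf r|\prec\tau^{-d-1}T^{-1/2}$. Since $\sum_a|\pi_a|\prec\tau^{-d/2}$, we get $|\vartheta-\theta|\prec\tau^{-3d/2-2}T^{-1/2}$.
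\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:unif}]
Let $(\eta_i)$ be an orthonormal basis of $\cH$, with Borel representatives. Outside one null set, $|\sum_ic_i\eta_i(x)|\le M(\sum_i c_i^2)^{1/2}$ for all finitely supported rational sequences $(c_i)$. Set the $\eta_i$ equal to zero on that null set. There are then Borel maps $\kappa_1,\dots,\kappa_d\colon\T^d\to\cH$, of norm at most $M$, such that the components of any $\eta\in\cH$ are $\langle\kappa_j(x),\eta\rangle_\cH$ almost everywhere. We use these representatives, which does not change $\theta_b(\eta)$.

In the construction of $\tilde E_t$, the field $\eta$ enters only through multiplication by its components. Carry out the construction with $\kappa_j(x)$ in place of the $j$th component, using tensor products. The proof of Lemma \ref{lem:closure} is unchanged for functionals with values in $\cH^{\otimes k}$, since tensor norms multiply. Each functional used in Proposition \ref{prop:crude} for $g=\phi$ thus has the form
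\[
\sum_k\langle F_k,\eta^{\otimes k}\rangle .
\]
There are boundedly many terms, and $F_k$ is an $\cH^{\otimes k}$-valued functional of norm $\prec1$ that does not depend on $\eta$.

Apply Lemma \ref{lem:conc} to the $F_k$. Outside a single event of negligible probability, the estimates of $\mathbf A$, $\mathbf s$ and $\mathbf o$ then have the stated accuracy for all $\|\eta\|_\cH\le1$. The rest of the proof of Proposition \ref{prop:crude} is deterministic. It remains to choose $\alpha$ so small that, in addition to \eqref{eq:alpha}, $\tau^{-2d-2}\le T^{\varepsilon/2}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:opt}]
By \eqref{eq:diff}, $\theta_b$ is Lipschitz on the unit ball of $\cH$. Enumerate a countable dense subset of $\cP$. Let $\hat\eta_T$ be its first element at which $\tilde\theta_T$ is within $T^{-1/2+\varepsilon}$ of its supremum on this subset, and apply Theorem \ref{thm:unif}.
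\end{proof}

\subsection{The efficient estimator}
We now correct the first estimator so as to remove the power of $\tau$ from its error.

\begin{proof}[Proof of Theorem \ref{thm:eff}]
Write
\[
\theta=\theta_b(\eta),\quad u=u_{b+\eta},\quad\omega=f_{b+\eta}/f_b,\quad\hat u=u_{\hat b+\eta},\quad\hat\omega=f_{\hat b+\eta}/f_{\hat b}.
\]
After adding a constant to $u$, Lemma \ref{lem:pilot} gives $\|\hat u-u\|+\|\hat\omega-\omega\|\prec\delta$. Let $\tilde\theta$ be the estimator of $\theta$ from Proposition \ref{prop:crude}.

\textit{Step 1: an identity with a product remainder.}
Put
\[
\psi=\tau^{-1}(P^\eta_\tau\hat u-\hat u+\Phi\phi),\qquad w=P_\tau\cN\psi .
\]
Since $P_\tau^\eta u-u+\Phi\phi=\tau\theta$, we have $\psi-\theta=\tau^{-1}(P_\tau^\eta-\mathrm{Id})(\hat u-u)$. Thus $\|\psi-\theta\|$ and $\|w-\theta\|$ are $\prec\delta/\tau$. By \eqref{eq:inv}, $\mu(\omega w)=\mu^\eta(\psi)=\theta$. So \eqref{eq:global} gives
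\begin{equation}\label{eq:prod}
\mu\big(\hat\omega(w-\theta)\big)=\mu\big((\hat\omega-\omega)(w-\theta)\big)=\sum_a\Gamma_aH_a+O(T^{-9}),
\end{equation}
where
\[
\Gamma_a=\mu(\hat\omega y_a)-\mu^\eta(y_a)\prec\delta,\qquad H_a=\lambda_a(\cN\psi)-\theta\lambda_a(1)\prec\delta/\tau .
\]
Since $P_\tau^\eta-\mathrm{Id}=P_\tau-(\mathrm{Id}-E)$, we also have
\begin{equation}\label{eq:Npsi}
\tau\,\cN\psi=\cN(P_\tau\hat u+\Phi\phi)-\hat u .
\end{equation}
By Lemma \ref{lem:conc}, Proposition \ref{prop:crude}, \eqref{eq:lambda}, \eqref{eq:Nerr} and \eqref{eq:Npsi}, there are estimators $\hat\Gamma_a$ and $\hat H_a$ with errors $\prec\tau^{-2d-2}T^{-1/2}$. Both factors in \eqref{eq:prod} are small, so \eqref{eq:alpha} yields
\begin{equation}\label{eq:proderr}
\sum_a\hat\Gamma_a\hat H_a=\mu\big(\hat\omega(w-\theta)\big)+O_\prec(\tau T^{-1/2}).
\end{equation}

\textit{Step 2: a functional with mean $w$.}
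By \eqref{eq:Npsi}, $w=w_0+w_1$, where
\[
w_0=\tau^{-1}(P_{2\tau}-P_\tau)\hat u,\qquad w_1=\tau^{-1}P_\tau(\cN-\mathrm{Id})P_\tau\hat u+\tau^{-1}P_\tau\cN\Phi\phi .
\]
Clearly $w_0(x)=\E_xF_0$, with $F_0=\tau^{-1}(\hat u(X_{2\tau})-\hat u(X_\tau))$.

Consider $w_1(x)$. Since $E1=0$, we may replace $\hat u$ by $\hat u-\hat u(x)$ in its first term. Truncate the series for $\cN$ after $n$ terms, with an error $O(T^{-9})$. The remaining operators are combinations of products of boundedly many $P_\tau$ and $P^\eta_\tau$. Up to a negligible error, we may therefore replace $\hat u-\hat u(x)$ by
\[
g_x=(\hat u-\hat u(x))\,1_{B(x,\ell\sqrt\tau)} .
\]
This is a known function, and $\|g_x\|\prec\sqrt\tau$ by Lemma \ref{lem:pde}(iv). By \eqref{eq:Nerr},
\[
w_1(x)=\tau^{-1}P_\tau(\tilde\cN-\mathrm{Id})P_\tau g_x(x)+\tau^{-1}P_\tau\tilde\cN\tilde\Phi\phi(x)+O_\prec(RT^{-1/2}).
\]
By Proposition \ref{prop:dyson} and Lemma \ref{lem:closure}, the two main terms are accessible from $x$ at costs $R^{-1/2}$ and $1$. There is thus a functional $F_1$ of duration $\prec R^2$ such that
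\[
\|F_1\|\prec R^{-1/2},\qquad\E_xF_1=w_1(x)+O_\prec(RT^{-1/2})\quad\text{for all }x .
\]
Its short duration more than compensates for its size. Indeed, the first bound of Lemma \ref{lem:conc} gives
\begin{equation}\label{eq:F1}
\langle\hat\omega F_1\rangle=\langle\hat\omega w_1\rangle+O_\prec(R^{1/2}T^{-1/2}).
\end{equation}
Here and below, $\hat\omega$ inside a time average means $\hat\omega(X_0)$.

\textit{Step 3: the estimator.}
Define
\[
\hat\theta_T=\tilde\theta+\big\langle\hat\omega\,(F_0+F_1-\tilde\theta)\big\rangle-\sum_a\hat\Gamma_a\hat H_a ,
\]
truncated to $[-2,2]$. Since $\mu(\omega)=1$, we have $\langle\hat\omega\rangle-1\prec\delta+T^{-1/2}$, and hence
\[
(\tilde\theta-\theta)(1-\langle\hat\omega\rangle)\prec\tau T^{-1/2}.
\]
By Lemma \ref{lem:conc},
\[
\langle\hat\omega(w-\theta)\rangle-\mu(\hat\omega(w-\theta))\prec\delta\tau^{-1}T^{-1/2}.
\]
Together with \eqref{eq:proderr} and \eqref{eq:F1}, these bounds give
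\begin{equation}\label{eq:lin}
\hat\theta_T-\theta=\big\langle\hat\omega\,(F_0-w_0)\big\rangle+O_\prec(R^{1/2}T^{-1/2}).
\end{equation}

\textit{Step 4: the martingale term.}
The leading term in \eqref{eq:lin} is linear in $\hat u$. By Lemma \ref{lem:conc}, replacing $\hat u$ by $u$ changes it by $O_\prec(\delta\tau^{-1}T^{-1/2})$. It\^o's formula gives
\[
u(X_{2\tau})-u(X_\tau)=\int_\tau^{2\tau}L_bu(X_s)\,ds+\int_\tau^{2\tau}\nabla u(X_s)\cdot dW_s ,
\]
and $L_bu=\theta-\phi-\eta\cdot\nabla u$ is bounded. After division by $\tau$ and centring, the first integral is a bounded functional of duration $2\tau$ with conditional mean zero. It contributes $O_\prec(\sqrt{\tau/T})$. By the stochastic Fubini theorem, the second integral contributes
\[
\frac1{|I|}\int_0^T\Omega_s\,\nabla u(X_s)\cdot dW_s,\qquad\Omega_s=\frac1\tau\int_{[s-2\tau,s-\tau]\cap I}\hat\omega(X_t)\,dt .
\]
The process $\Omega$ is adapted and bounded. Since $[\omega]_{1/2}\le C$, we have $\E|\Omega_s-\omega(X_s)|^2\prec\delta^2+\sqrt\tau$ for $T/\ell+2\tau\le s\le T-1$. By the It\^o isometry, the last stochastic integral differs from $T^{-1}\int_0^T(\omega\nabla u)(X_s)\cdot dW_s$ by $O((T\ell)^{-1/2})$ in $L^2$.

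The exceptional events have negligible probability and $\hat\theta_T$ is bounded, so they do not affect this $L^2$ bound. This proves the expansion. Finally, $T^{-1}\int_0^T|\omega\nabla u|^2(X_s)\,ds\to\cV_b(\eta)$ uniformly in $L^1$, by Lemma \ref{lem:conc}. The remaining claims follow from the It\^o isometry and the martingale central limit theorem.
\end{proof}

\subsection{The lower bound}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Write $\cV=\cV_b(\eta)$, and assume $\cV>0$. Let $\beta=(f_{b+\eta}/f_b)\nabla u_{b+\eta}$, which is bounded. Consider the drifts $b+\lambda\beta$ with $|\lambda|\le r/(\|\beta\|\sqrt T)$. They belong to $\cB$ for large $T$.

By \eqref{eq:diff} and Lemma \ref{lem:pde}(iv), the measure $\mu_{b+\lambda\beta+\eta}$ is Lipschitz in $\lambda$ in total variation, and $\nabla u_{b+\lambda\beta+\eta}$ is Lipschitz in $\lambda$ in the supremum norm. Using \eqref{eq:diff} again,
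\[
\frac d{d\lambda}\theta_{b+\lambda\beta}(\eta)=\mu^\eta(\beta\cdot\nabla u_{b+\eta})+O(\lambda)=\cV+O(\lambda).
\]
By Girsanov's theorem, the Fisher information for $\lambda$ is
\[
\E^{b+\lambda\beta}\int_0^T|\beta(X_t)|^2dt=T\mu(|\beta|^2)+o(T)=T\cV+o(T).
\]
Give $\lambda$ the squared-cosine prior on its interval, whose information is $\pi^2\|\beta\|^2T/r^2$. The van Trees inequality \cite{GL} bounds the Bayes risk below by the square of the mean derivative, divided by the sum of the mean Fisher information and the information of the prior. Thus $T$ times the Bayes risk is at least
\[
\frac{\cV^2}{\cV+\pi^2\|\beta\|^2/r^2}+o(1).
\]
Let $T\to\infty$ and then $r\to\infty$.
\end{proof}

\appendix

\section{Semigroup and density estimates}\label{app}

Let $S_t=e^{t\Delta/2}$. For $0<t\le1$, the heat kernel gives $\|\nabla S_tg\|\le Ct^{-1/2}\|g\|$ and $[\nabla S_tg]_{1/2}\le Ct^{-3/4}\|g\|$.

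\subsection{Proof of Lemma \ref{lem:pde}}
For smooth drifts, (ii) is Duhamel's formula. In particular,
\[
P_t^ag=S_tg+\int_0^tS_{t-s}(a\cdot\nabla P^a_sg)\,ds .
\]
The heat kernel bounds and the fractional Gr\"onwall lemma give (i), with constants depending only on $d$ and $\|a\|$. For general $a$, approximate it boundedly and almost everywhere by smooth drifts. The laws on finite time intervals converge in total variation by Girsanov's theorem, and (i) and (ii) pass to the limit.

The time-one transition density is bounded above and below by positive constants depending only on $d$ and $\|a\|$; see \cite{Aronson} or \cite[Section 3]{DFGJN}. This gives the bounds on $f_a$ and, by Doeblin's argument, exponential mixing. The H\"older bound follows from
\[
f_a=S_1f_a-\int_0^1\operatorname{div}S_s(af_a)\,ds .
\]

For (iv), mixing shows that $\|G_ag\|\le C\|g\|$. The identity
\[
G_ag=P_1^aG_ag+\int_0^1P_s^a(g-\mu_a(g))\,ds
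\]
and (i) give the $C^{1,1/2}$ bound. By Duhamel's formula, $\frac12\Delta G_ag=\mu_a(g)-g-a\cdot\nabla G_ag$ in the sense of distributions. The right-hand side is bounded, so $G_ag\in W^{2,p}$ for all $p<\infty$. It\^o's formula for such functions is proved in \cite[Section 2.10]{Krylov}. \qed

\subsection{Proof of Lemma \ref{lem:pilot}}
Partition $\T^d$ into cubes $Q$ of side $h\asymp T^{-1/(2d+1)}$. On $Q$, let $\hat b$ be the projection onto the ball of radius $M$ of
\[
\int_0^{T/\ell}1_Q(X_t)\,dX_t\Big/\int_0^{T/\ell}1_Q(X_t)\,dt .
\]
By Lemma \ref{lem:conc} and the exponential inequality for continuous martingales,
\[
\hat b=\mu(b1_Q)/\mu(Q)+O_\prec(h^{-d}T^{-1/2})\quad\text{on }Q .
\]
For a vector field $g\in C^{1/2}$, write $g=(g/f_b)f_b$ and replace $g/f_b$ by a constant on each cube. This gives
\begin{equation}\label{eq:weak}
\int(\hat b-b)\cdot g\,dx\prec\varepsilon_0\|g\|_{C^{1/2}},\qquad\varepsilon_0=T^{-1/(4d+2)}.
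\end{equation}

Let $a=b+\eta$ and $\hat a=\hat b+\eta$. For $\|g\|\le1$, put $q=(\hat b-b)\cdot\nabla G_{\hat a}g$. Then $\|q\|\le C$. By \eqref{eq:weak} and Lemma \ref{lem:pde}(iv),
\[
\int q\,dx\prec\varepsilon_0,\qquad\|S_tq\|\prec\varepsilon_0\,t^{-d/2-1/4}\quad(0<t\le1).
\]
Let $v=G_0q=\int_0^\infty S_s(q-\int q\,dx)\,ds$. Splitting this integral at $t$ gives
\[
\|\nabla v\|\prec\sqrt t+\varepsilon_0\,t^{-d/2-1/4}.
\]
With $t$ a suitable power of $T$, we get $\|\nabla v\|\prec T^{-c}$, where $c>0$ depends only on $d$ and $\varepsilon_0\le T^{-c}$. Now
\[
L_a\big(G_{\hat a}g-G_ag-v\big)=\mu_{\hat a}(g)-\mu_a(g)-\int q\,dx-a\cdot\nabla v .
\]
Integrating against $\mu_a$ shows that $\mu_{\hat a}(g)-\mu_a(g)\prec T^{-c}$. Lemma \ref{lem:pde}(iv) then gives $\|\nabla G_{\hat a}g-\nabla G_ag\|\prec T^{-c}$, and we may take $g=\phi$.

These bounds are uniform in $g$ and $\eta$, so $\|f_{\hat a}-f_a\|_{L^1}\prec T^{-c}$. Both densities are bounded in $C^{1/2}$. Interpolation gives $\|f_{\hat a}-f_a\|\prec T^{-c/(2d+1)}$. \qed

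\begin{thebibliography}{99}

\bibitem{AE} O.~Adelman and N.~Enriquez. Random walks in random environment: what a single trajectory tells. \emph{Israel J. Math.} 142 (2004).

\bibitem{AFG} F.~Antown, G.~Froyland and S.~Galatolo. Optimal linear response for Markov Hilbert--Schmidt integral operators and stochastic dynamical systems. \emph{J. Nonlinear Sci.} 32 (2022).

\bibitem{Aronson} D.~G. Aronson. Non-negative solutions of linear parabolic equations. \emph{Ann. Scuola Norm. Sup. Pisa} 22 (1968).

\bibitem{Baird} L.~Baird. Residual algorithms: reinforcement learning with function approximation. \emph{Proc. 12th International Conference on Machine Learning}, 1995.

\bibitem{BM} L.~Birg\'e and P.~Massart. Estimation of integral functionals of a density. \emph{Ann. Statist.} 23 (1995).

\bibitem{CH} F.~C. Cooper and P.~H. Haynes. Climate sensitivity via a nonparametric fluctuation-dissipation theorem. \emph{J. Atmos. Sci.} 68 (2011).

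\bibitem{DFGJN} G.~Del Sarto, F.~Flandoli, S.~Galatolo, S.~Jain and A.~Ni. Optimal response for stochastic differential equations in $\T^d$ with perturbations on the drift term. arXiv:2604.27404, 2026.

\bibitem{EL} K.~D. Elworthy and X.-M. Li. Formulae for the derivatives of heat semigroups. \emph{J. Funct. Anal.} 125 (1994).

\bibitem{FGP} G.~Froyland, D.~Giannakis and N.~Peters. Data-driven methods for computation of optimal linear response in high-dimensional dynamical systems. arXiv:2606.06728, 2026.

\bibitem{GL} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli} 1 (1995).

\bibitem{GR} M.~Giordano and K.~Ray. Semiparametric Bernstein--von Mises theorems for reversible diffusions. arXiv:2505.16275, 2025.

\bibitem{GDBS} L.~T. Giorgini, K.~Deck, T.~Bischoff and A.~Souza. Response theory via generative score modeling. \emph{Phys. Rev. Lett.} 133 (2024).

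\bibitem{HM} M.~Hairer and A.~J. Majda. A simple framework to justify linear response theory. \emph{Nonlinearity} 23 (2010).

\bibitem{KU} N.~Kallus and M.~Uehara. Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. \emph{Oper. Res.} 70 (2022).

\bibitem{Krylov} N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem{KY} Yu.~A. Kutoyants and N.~Yoshida. Moment estimation for ergodic diffusion processes. \emph{Bernoulli} 13 (2007).

\bibitem{Leith} C.~E. Leith. Climate response and fluctuation dissipation. \emph{J. Atmos. Sci.} 32 (1975).

\bibitem{McWeeny} R.~McWeeny. Some recent advances in density matrix theory. \emph{Rev. Modern Phys.} 32 (1960).

\bibitem{Mou} W.~Mou. Continuous-time reinforcement learning: ellipticity enables model-free value function approximation. arXiv:2602.06930, 2026.

\bibitem{NR} R.~Nickl and K.~Ray. Nonparametric statistical inference for drift vector fields of multi-dimensional diffusions. \emph{Ann. Statist.} 48 (2020).

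\bibitem{Nummelin} E.~Nummelin. A splitting technique for Harris recurrent Markov chains. \emph{Z. Wahrsch. Verw. Gebiete} 43 (1978).

\bibitem{Pinelis} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Ann. Probab.} 22 (1994).

\bibitem{RTLV} J.~Robins, E.~Tchetgen Tchetgen, L.~Li and A.~van der Vaart. Semiparametric minimax rates. \emph{Electron. J. Stat.} 3 (2009).

\bibitem{YZYZ} C.~Yao, Y.~P. Zhang, L.~Yang and Y.~Zhu. A model-free continuous-time RL algorithm from discrete-time off-policy data with end-to-end guarantees. arXiv:2610.28915, 2026.

\bibitem{ZY} Y.~Zhu and L.~Ying. Borrowing from the future: an attempt to address double sampling. \emph{Proc. Mathematical and Scientific Machine Learning}, 2020.

\end{thebibliography}

\end{document}
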